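# Reading Strategies off Value Iteration on Stochastic Games with Mean Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping criteria for value iteration (VI) on turn-based stochastic games (SG) rely on VI to recommend strategies, from which bounds on the value are derived. The usual recommendation is local: each state inspects its own action values and plays a greedy action. For mean payoff, this can be wrong forever. We give a four-state example on which both algorithms of Křetínský, Meggendorfer and Weininger (LICS 2023) fail to terminate.

We ask how good a strategy can be if each state sees only its own action values in the first $k$ steps of unmodified VI, and we answer this up to a constant factor. Let the values lie in $[0,1]$, and let $C$ bound the distance of the iterates $x_j$ from linear growth. Let each Maximizer state $s$ play the action that produced $x_j(s)$, for the $j$ maximizing $x_j(s)+j(k-j)/k$. After an explicit, game-dependent initial phase, this strategy loses at most $\sqrt{8C/k}+2/k$ in every finite SG, including periodic and multichain ones. Conversely, for $C\ge1$, every deterministic local rule loses $\Omega(\sqrt{C/k})$ on some deterministic game with constant value. If states may compare their estimates, the loss drops to $O(C/k)$, again after an initial phase.

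The local rule eventually recommends only optimal strategies, and it also certifies bounds inside end components. This yields a terminating stopping criterion that solves no auxiliary Markov decision process.

*Index Terms:* Stochastic games, value iteration, mean payoff

## I. Introduction

**Value iteration (VI)** for a stochastic game (SG) with mean payoff computes the optimal $j$-step total rewards $x_0,x_1,x_2,\dots$. The averages $x_j/j$ converge to the value $\mathsf V$. In verification one also needs to know when to stop, and in synthesis one needs a strategy.

**Strategy recommenders** connect these two needs. Křetínský, Meggendorfer and Weininger [1] use this term for a sequence of memoryless strategies that at some point contains optimal ones, and they derive two stopping criteria from it. Their recommender is attractive for two reasons. It leaves the classical iterates unchanged. It is also *local*: a state looks only at its own action values, takes a greedy action, and keeps its previous choice on ties.

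For mean payoff, however, this rule is not a recommender, contrary to [1, Lem. 1]. The iterates may oscillate, and different states may see their correct actions at different times. As a result, both algorithms of [1] can run forever (Example 1). This raises the following question.

> *Can a state find a good action from its own history of action values, and how good can the resulting strategy be after $k$ steps?*

**Our contribution** is an answer that is tight up to a constant factor. We let each state choose the step from which it reads its action. A Maximizer state $s$ uses the step $j\le k$ that maximizes

$$x_j(s)+\frac{j(k-j)}{k},$$

and Minimizer proceeds dually. We call this the *parabola rule*. It needs no information about the game except that the values lie in $[0,1]$. With $C=\sup_j\|x_j-j\mathsf V\|_\infty$, which is always finite, our results are as follows.

- After an explicit initial phase, the parabola rule loses at most $\sqrt{8C/k}+2/k$ in every SG with values in $[0,1]$ (Theorem 1). It yields an anytime algorithm that uses only the iterates, Bellman updates and graph analysis (Theorem 2).
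- For $C\ge1$, every deterministic local rule loses $\Omega(\sqrt{C/k})$ on some deterministic game with constant value, however much memory and computation it uses (Theorem 3).
- This lower bound is due to locality. If states may compare their estimates of the value, the same iterates give loss $O(C/k)$ after an initial phase (Theorem 4).

We also show that the numerical action values are needed. The greedy actions of all states at all steps, together with the game graph, do not determine an optimal memoryless deterministic strategy (Example 2).

### A. Further Related Work

*Greedy strategies* have long been known to fail on periodic Markov decision processes (MDP); see Lanery [2] and the survey [3]. We claim no novelty for this phenomenon. Example 1 is a small instance chosen to defeat both algorithms of [1]. Knowing $\mathsf V$ does not remove the difficulty, since recovering optimal strategies from the values is as hard as solving the game [4].

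*Combining several iterates* goes back at least to Karp's algorithm for cycle means [5]. The closest work is by Allamigeon, Gaubert, Katz and Skomra [6]. For SG with constant value, they subtract a common linear function from the iterates and take extrema over time, which gives near-optimal strategies. For general SG they find the states of extremal value. Our Lemma 3 is their argument with an arbitrary function in place of the linear one, and Theorem 4 extends their extraction to all states of a general SG. We know of no earlier local rule for the unmodified iterates, and of no lower bound for such rules.

*Modified iterations* remove the oscillation by damping or anchoring. They have been analysed for MDP [7], [8], for irreducible SG [9], and for arbitrary deterministic games [10]. Anchoring achieves a rate of order $1/k$.

Finally, algorithms of other kinds with much better worst-case running time have recently been announced, e.g. [11]. Our subject is the information contained in the classical iterates, and we do not compete with those bounds.

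## II. Preliminaries

### A. Stochastic Games and Mean Payoff

A *(turn-based) stochastic game* $\mathsf G$ has a finite set of states, each owned by Maximizer or Minimizer. A state $s$ has a reward $r(s)\in\mathbb R$ and a finite, non-empty, ordered set of actions $\mathsf A(s)$. Each action has a distribution $\delta(s,a)$ over successors. The game is *deterministic* if every action has one successor. For a function $f$ on states, put $f(s,a)=\sum_{s'}\delta(s,a)(s')f(s')$. We write $\operatorname{opt}$ for $\max$ in Maximizer's states and for $\min$ in Minimizer's. Vectors are compared pointwise.

The *mean payoff* of a play $s_0s_1\dots$ is $\liminf_n\frac1n\sum_{i<n}r(s_i)$. Both players have memoryless deterministic strategies that are optimal from every state [12], and all strategies below are of this kind. The value satisfies $\mathsf V(s)=\operatorname{opt}_a\mathsf V(s,a)$ [1, App. A].

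Fixing a Maximizer strategy $\sigma$ gives an MDP $\mathsf G^\sigma$ with value $\mathsf V^\sigma\le\mathsf V$. The *loss* of $\sigma$ is $\|\mathsf V-\mathsf V^\sigma\|_\infty$. Fixing both strategies gives a Markov chain with transition matrix $P$. Its Cesàro limit $P^*$ is stochastic and satisfies $P^*P=P^*$, and the vector of expected mean payoffs is $P^*r$ [13, Sec. 8.2].

### B. Value Iteration

VI starts from $x_0=0$ and computes

$$x_{j+1}(s)=r(s)+\operatorname{opt}_a x_j(s,a).\tag{1}$$

The actions attaining this optimum form the *greedy set* $A_j(s)$. We use two parameters of the game:

- The *deviation* is $C=\sup_j\|x_j-j\mathsf V\|_\infty$.
- The *gap* $\Delta$ is the least positive difference between two of the numbers $\mathsf V(s,a)$. If they are all equal, we put $\Delta=1$.

**Lemma 1.** *The deviation is finite. For games with rational data, $C$ and $1/\Delta$ are at most exponential in a polynomial of the encoding length.*

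This is standard, and Appendix A recalls the proof. A Maximizer strategy is *safe* if $\mathsf V(s,\sigma(s))=\mathsf V(s)$ in all Maximizer states. In that case $\mathsf V(s,a)\ge\mathsf V(s)$ for all actions of $\mathsf G^\sigma$.

**Lemma 2.** *If $s$ is a Maximizer state, $j>2C/\Delta$ and $a\in A_j(s)$, then $\mathsf V(s,a)=\mathsf V(s)$.*

*Proof.* Choose $b$ with $\mathsf V(s,b)=\mathsf V(s)$. Then $j\mathsf V(s,a)+C\ge x_j(s,a)\ge x_j(s,b)\ge j\mathsf V(s)-C$. Hence $0\le\mathsf V(s,b)-\mathsf V(s,a)<\Delta$, so the difference is zero. ∎

The *dual game* exchanges the owners and has rewards $1-r$. Its iterates are $j-x_j$, its value is $1-\mathsf V$, and it has the same $C$ and $\Delta$. We state rules and bounds for Maximizer. Minimizer applies them in the dual game.

### C. Recommenders and Local Rules

Following [1], a *recommender* is a sequence of strategy pairs $(\sigma_k,\tau_k)_{k\ge1}$ containing an optimal strategy of each player. It is *stable* if all but finitely many of its members are optimal.

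**Definition 1.** The *view* of a state $s$ at step $k$ consists of its owner, its reward and the table $(x_j(s,a))_{0\le j\le k,\,a\in\mathsf A(s)}$. A *local rule* is a function mapping each view to one of its actions.

Local rules are thus deterministic, but they need not be computable. The rule of [1] is local once its arbitrary choices are resolved by the order of the actions.

### D. Components and Exits

An *end component* of an MDP is a set of states, each with a non-empty set of actions, that is closed and strongly connected under these actions. The maximal ones (MECs) are disjoint. An action of a state in a MEC $E$ is *exiting* if it has a successor outside $E$. Contracting each MEC to a single node that keeps only its exiting actions leaves no end component [14].

For a MEC $E$ of $\mathsf G^\sigma$, let $\mathsf{exit}_f(E)$ be the least $f(s,a)$ over its exiting actions, or $\infty$ if there are none.

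## III. Previous Approaches

Both algorithms of [1] take $\sigma_k(s)\in A_k(s)$ and start from the lower bound $0$. The first raises this bound to $\mathsf V^{\sigma_k}$. The second applies a reward-free Bellman update in $\mathsf G^{\sigma_k}$ and then *inflates* each MEC. Inflating raises the bound to the smaller of the best exit and the *staying value*, which is the value of the MEC taken on its own.

### A. Greedy Strategies May Never Be Optimal

**Example 1.** Maximizer owns four states $w,u,w',u'$ with rewards $1,4,1,0$. The action *go* leads from $w$ and $u$ to a uniformly random state of $\{w',u'\}$, and from $w'$ and $u'$ to a uniformly random state of $\{w,u\}$. The states $w$ and $w'$ also have a self-loop *wait*.

Always going yields mean payoff $3/2$. Every other strategy almost surely gets trapped in a self-loop and yields $1$.

We have $x_1=(1,4,1,0)$. By induction, $x_j-\frac32j$ takes the following values for $j\ge2$.

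| | $w$ | $u$ | $w'$ | $u'$ |
|---|---|---|---|---|
| $j$ even | $-1$ | $2-2^{1-j}$ | $1/2$ | $-1/2$ |
| $j$ odd | $-1/2$ | $5/2$ | $0$ | $-1-2^{1-j}$ |

For every $j\ge1$, waiting beats going by $2^{-j}$ in one state: in $w$ if $j$ is odd, and in $w'$ if $j$ is even. So no greedy strategy is optimal, whatever the tie-breaking.

The only MEC of $\mathsf G^{\sigma_j}$ is a self-loop with staying value $1$. In both algorithms of [1], the lower bounds therefore never exceed $1$. Neither algorithm terminates for a precision below $1/2$. △

The proof of [1, Lem. 1] breaks where it passes from actions that are optimal for long finite horizons to strategies that are optimal for mean payoff. The example does not affect the soundness of the bounds in [1], or the other objectives treated there.

### B. Greedy Sets Are Not Enough

One might try to repair the rule by counting how often each action is greedy, or by analysing the graph of greedy actions. No method of this kind gives a stable recommender on all games.

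**Example 2.** A Maximizer state $s$ has actions $a$ and $b$, which we call odd and even, respectively. Action $c$ leads to a Minimizer state $m_c$. These three states have reward $0$.

In $m_c$, Minimizer can *return* to $s$ through a state of reward $w_c$, or *leave* to the first state $p_c$ of a lasso $p_c\to q_c\rightleftarrows q_c'$. We choose the rewards of the lasso so that, for $j\ge1$, the iterate $x_j(p_c)$ equals $y_c$ if $j$ has the parity of $c$, and $-10$ otherwise. Its mean payoff is then $0$.

One action is *good*, with $(y_c,w_c)=(-2,3)$. The other is *bad*, with $(y_c,w_c)=(-4,-1)$. The good action guarantees $0$ and the bad one only $-1/3$.

We have $x_j(s)=0$ for $j\le2$. By induction, leaving is strictly greedy at every step $j\ge1$, and for $j\ge3$ the iterate $x_j(s)$ is the $y_c$ with the parity of $j$. Indeed, the required inequality $x_j(p_c)<w_c+x_{j-1}(s)$ follows from one of

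$$-2<3-4,\qquad -4<-1-2,\qquad -10<-1-4.$$

In $s$, both actions are greedy at steps $0$ and $1$. At each step $j\ge2$, only the action with the parity of $j-1$ is greedy.

Thus all greedy sets are the same whether $a$ or $b$ is the good action. A rule that sees only these sets and the transitions is wrong infinitely often in one of the two games. △

## IV. Local: Pricing the Horizon

In Example 1, each of $w$ and $w'$ uses the correct action whenever its own oscillation reaches a peak. So a state should read its action at a peak. However, a peak is only defined relative to the slope $\mathsf V(s)$, which is unknown and depends on the state.

Suppose that all states charge the same *price* $p(j)$ for using horizon $j$ and pick their most profitable horizon. Then their choices fit together, whatever the price is.

**Lemma 3.** *Let $0\le i<k$ and $p:\{i,\dots,k\}\to\mathbb R$. For all states, put*

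$$h(s)=\max_{i\le j\le k}\big(x_j(s)-p(j)\big).$$

*Suppose that for a state $s$ the maximum is attained at some $j>i$. Let $a\in A_{j-1}(s)$ if $s$ belongs to Maximizer, and let $a$ be any action otherwise. Then*

$$h(s)+p(j)-p(j-1)\le r(s)+h(s,a).$$

*Proof.* By (1), $x_j(s)\le r(s)+x_{j-1}(s,a)$. The left side equals $h(s)+p(j)$, and $x_{j-1}\le h+p(j-1)$ holds in all states. ∎

Along a play the terms $h$ telescope, so Maximizer earns on average the *marginal price* $p(j)-p(j-1)$. For a strictly convex price, each state settles at a horizon where the marginal price is close to its own slope. It never has to estimate that slope.

### A. Algorithm

We use the price $p(j)=j^2/k-j$, which makes $h$ a Moreau-type envelope [15] of the iterates in the time variable.

**Definition 2 (Parabola rule).** At step $k$, let $j(s)$ be the least $j\in\{1,\dots,k\}$ maximizing $x_j(s)+j(k-j)/k$. In Maximizer states, $\sigma_k(s)$ is the first action of $A_{j(s)-1}(s)$. In all states, we denote the marginal price by

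$$\lambda_k(s)=\frac{2j(s)-1}{k}-1.$$

This rule is local, since the view of $s$ determines $x_j(s)$ by (1). Algorithm 1 inserts it into the inflating scheme of [1], which builds on [16]. The numbers $\lambda_k$ take the place of the staying values.

**Algorithm 1.** *Input:* an SG with rewards in $[0,1]$, a state $s_0$ and a precision $\varepsilon>0$.

Set $\mathsf L=\mathsf L'=0$. For $k=1,2,\dots$:

1. Compute $x_k$, and obtain $\sigma_k$ and $\lambda_k$ from the parabola rule.
2. For all $s$, raise $\mathsf L(s)$ to at least $\min_a\mathsf L(s,a)$, where $a$ ranges over the actions of $s$ in $\mathsf G^{\sigma_k}$.
3. For each MEC $E$ of $\mathsf G^{\sigma_k}$, raise $\mathsf L$ on $E$ to at least $\min\big(\min_E\lambda_k,\ \mathsf{exit}_{\mathsf L}(E)\big)$.
4. Update $\mathsf L'$ in the same way in the dual game, and put $\mathsf U=1-\mathsf L'$.
5. Stop if $\mathsf U(s_0)-\mathsf L(s_0)\le\varepsilon$.

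### B. Correctness and Termination

**Theorem 1.** *Consider an SG with $0\le\mathsf V\le1$, and let $k\ge32C/\Delta+7$. Put*

$$\varepsilon_k=\sqrt{8C/k}+2/k.$$

*Then $\|\lambda_k-\mathsf V\|_\infty\le\varepsilon_k$, and $\sigma_k$ is safe and has loss at most $\varepsilon_k$.*

*In particular, the parabola rule is a stable recommender. For rational data, it recommends only optimal strategies from step $2^{\mathrm{poly}(N)}$ on, where $N$ is the encoding length.*

*Proof.* *Locating the horizon.* Fix $s$ and put $j^*=k(1+\mathsf V(s))/2\in[k/2,k]$. Up to a term independent of $j$, the expression $j\mathsf V(s)+j(k-j)/k$ equals $-(j-j^*)^2/k$.

Let $j$ maximize $x_j(s)+j(k-j)/k$ over $\{0,\dots,k\}$. Comparing $j$ with an integer nearest to $j^*$ gives $(j-j^*)^2/k\le2C+1/(4k)$. Therefore

$$|j-j^*|\le\sqrt{2Ck}+\tfrac12.\tag{2}$$

Since $\Delta\le1$, we have $k\ge32C$ and thus $\sqrt{2Ck}\le k/4$. It follows that $j-1\ge k/4-3/2>2C/\Delta$.

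In particular $j\ne0$, so $j(s)$ is itself such a maximizer. By Lemma 2, $\sigma_k$ is safe. Since $\mathsf V(s)=2j^*/k-1$, inequality (2) also gives $|\lambda_k(s)-\mathsf V(s)|\le\varepsilon_k$.

*Bounding the loss.* Let $P$ be the transition matrix of $\sigma_k$ and an optimal strategy of Minimizer in $\mathsf G^{\sigma_k}$. Lemma 3 with $i=0$ yields

$$h+\lambda_k\le r+Ph.\tag{3}$$

Multiplying by $P^*$ gives $P^*\lambda_k\le P^*r$. Safety gives $\mathsf V\le P\mathsf V$, hence $\mathsf V\le P^*\mathsf V$. Together,

$$\mathsf V^{\sigma_k}=P^*r\ge P^*\lambda_k\ge P^*\mathsf V-\varepsilon_k\ge\mathsf V-\varepsilon_k.$$

*Stability.* There are finitely many strategies, so $\varepsilon_k$ eventually falls below every positive loss. For rational data, all losses are rationals of polynomial bit size. The bound on the number of steps then follows from Lemma 1. ∎

In Example 1, with the rewards divided by $4$, the rule eventually takes $j(w)$ odd and $j(w')$ even, so both states play *go*.

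Inequality (3) shows that $\min_E\lambda_k$ is a lower bound on the staying value of $E$. For rewards in $[0,1]$ this holds at every step, even during the initial phase. That is why Algorithm 1 does not need to know $C$ or $\Delta$.

**Theorem 2.** *On every SG with rewards in $[0,1]$, Algorithm 1 maintains $\mathsf L\le\mathsf V\le\mathsf U$ and terminates for every $\varepsilon>0$.*

The proof is in Appendix B. Arbitrary rewards can be brought into $[0,1]$ by a positive affine map.

**Remark 1.** The iterates need not be stored. For a fixed $k$, each state needs only a running maximum with its step and action. One can refresh $\sigma_k$ and $\lambda_k$ at powers of two by rerunning VI, which at most triples the number of VI steps.

## V. Local Rules Cannot Do Better

The averages $x_k/k$ are within $C/k$ of the value, so one might hope for a local rule with a loss of that order. Our main result excludes this.

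**Theorem 3.** *For every local rule, every $k\ge1$ and every $C\ge1$, there is a deterministic game with a constant value in $[0,1]$ and deviation at most $C$ in which the Maximizer strategy recommended at step $k$ has loss at least*

$$\frac1{2000}\sqrt{C/k}.$$

*With at most two actions per state, the same holds with the bound*

$$\frac{C}{2000\sqrt{k\max(C,\log_2 2k)}}.$$

These games have $\Delta=1$. Hence Theorems 1 and 3 match up to a constant factor whenever $C\ge1$ and $k\ge32C+7$. We first outline the argument, treating $C$ as a constant.

*a) What does a local rule choose?* A time. We build states in which action $t$ is greedy at step $t$ and far from greedy at the other positive steps. The view is then essentially a curve, and the rule picks a point on it.

*b) How are bad choices punished?* By cycles. After the chosen action, we give Minimizer a path back to the same state, or to a state with a similar curve. The path is just expensive enough to leave all views unchanged. If the choices do not fit together, these paths form a cycle with a low mean payoff.

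*c) Where does the square root come from?* From counting peaks. Take curves with peaks $D$ steps apart. To lose less than about $1/D$, the rule must pick a peak. If $D$ is much larger than $\sqrt k$, the chosen peaks can only move to later times as the slope of the curve grows. They must also move whenever the slope has grown by about $1/D$. This requires about $D$ peaks, but there are only $k/D$.

### A. Selectors and Invisible Cycles

Fix a local rule and a step $k$. Let $K$ be the least power of two with $K\ge\max(k,2)$, so that $K\le2k$. Let $\ell$ be either $1$ or $\log_2K$.

A *selector* is a complete tree with $\ell$ levels of Maximizer states above $K$ leaves $m_1,\dots,m_K$. It is either a single state with $K$ actions or a binary tree.

A *type* is a pair $T=(g,\varphi)$ of a slope $g\in\mathbb R$ and a shape $\varphi:\mathbb Z\to[-1,0]$ with $\varphi(j)=0$ for $j\le0$. A selector has type $T$ if its inner states have reward $g$ and, for $1\le j\le K$, its leaves have the iterates

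$$x_j(m_t)=f_t(j):=\begin{cases}gj+\varphi(j)&\text{if }j=t,\\ gj-4&\text{otherwise.}\end{cases}\tag{4}$$

The type determines the views of all inner states at step $k$. It therefore determines the leaf $m_t$ to which the recommended strategy leads from the root. We call $t$ the *choice* of $T$.

For a type $T$ with choice $t$, a type $T'=(g',\varphi')$ and an integer $d\ge\ell+2$, define

$$w_d(T,T')=(g-g')t+\varphi(t)-\varphi'(t-d).$$

**Lemma 4.**

*(a) For every type $T$ and every $d\ge\ell+2$, there is a game of constant value $g$ in which the rule loses at least $-w_d(T,T)/d$ at step $k$.*

*(b) For types with $|g-g'|\le1/K$ and for $d=\ell+2$, there is a game of constant value $\max(g,g')$ in which the rule loses at least*

$$-\frac{w_d(T,T')+w_d(T',T)}{2d}$$

*at step $k$.*

*These games are deterministic and have deviation at most $9$. Only the inner states of selectors can have more than two actions.*

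The construction is in Appendix C. Part (b) says that a good rule must satisfy an approximate form of the cycle monotonicity known from mechanism design [17].

### B. Counting Peaks

**Lemma 5.** *Let $C\ge1$ and $D=\big\lceil15\sqrt{K\max(\ell,C)}\,\big\rceil$. In one of the games of Lemma 4 with slopes in $[0,1/C]$, the rule loses at least $1/(8D)$.*

*Proof.* Suppose that all these losses are smaller. For $\theta\in[0,1]$ and $n\ge1$, let $z_n(\theta)=\theta$ if $n$ is odd and $z_n(\theta)=1-\theta$ if $n$ is even. For $j\ge1$, define

$$\varphi_\theta(j)=-1+\max\Big(0,\ \max_{n\ge1}\Big(z_n(\theta)-\frac{8|j-nD|}{D}\Big)\Big),$$

and put $\varphi_\theta(j)=0$ for $j\le0$. This shape has a tent of height $z_n(\theta)$ around $nD$, which we call *peak $n$*.

*Step 1: The rule chooses a peak.* Let $t$ be the choice of $T=(g,\varphi_\theta)$, and suppose that $\varphi_\theta(t)=-1$.

Consider the $2D$ consecutive integers ending at $t-\ell-2$. Either one of them is non-positive, or they include both an odd and an even positive multiple of $D$. In both cases one of them, say $t-d$, has $\varphi_\theta(t-d)\ge-1/2$. Then $\ell+2\le d\le4D$ and $w_d(T,T)\le-1/2$. Lemma 4(a) gives a loss of at least $1/(8D)$, a contradiction.

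Hence there is a unique peak $n$ with

$$z_n(\theta)>0,\qquad|t-nD|<\frac D8,\qquad\varphi_\theta(t)=-1+z_n(\theta)-\frac{8|t-nD|}{D}.\tag{5}$$

In particular, $n$ is even for $\theta=0$ and odd for $\theta=1$.

*Step 2: Neighbouring slopes.* Let $T=(g,\varphi_\theta)$ and $T'=(g+1/K,\varphi_{\theta'})$ have choices $t,t'$ in peaks $n,n'$. Put $d=\ell+2\le3\ell$. By the definition of the shapes,

$$\varphi_{\theta'}(t-d)\ge-1+z_n(\theta')-\frac{8|t-nD|}{D}-\frac{8d}{D}.$$

Combining this with (5), and arguing symmetrically for $T'$, we obtain

$$w_d(T,T')+w_d(T',T)\le\frac{t'-t}{K}+B+\frac{16d}{D},$$

where $B=z_n(\theta)-z_n(\theta')+z_{n'}(\theta')-z_{n'}(\theta)$.

By Lemma 4(b), the left side exceeds $-d/(4D)$. Since $D^2\ge225K\ell$, we also have

$$\frac{16d}{D}+\frac d{4D}\le\frac{49\ell}{D}\le\frac D{4K}.$$

Therefore

$$t-t'<KB+D/4.\tag{6}$$

This has two consequences.

- If $n$ and $n'$ have the same parity, then $B=0$. By (5) and (6), $(n-n')D<D/2$, so $n\le n'$.
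- If they have different parities and $n>n'$, then $t-t'>3D/4$, so $B>D/(2K)$. For even $n$ this means $\theta'-\theta>D/(4K)$. For odd $n$ it means $\theta-\theta'>D/(4K)$.

*Step 3: Sweeping the slope.* Let $g_i=i/K$ for $0\le i\le\lfloor K/C\rfloor$. By Step 1, for each $i$ the parity of the chosen peak changes somewhere between $\theta=0$ and $\theta=1$. On a sufficiently fine grid we therefore find $\alpha_i,\beta_i\in[0,1]$ with $|\alpha_i-\beta_i|\le D/(20K)$ such that $(g_i,\varphi_{\alpha_i})$ chooses an even peak $e_i$ and $(g_i,\varphi_{\beta_i})$ chooses an odd peak $o_i$.

By the first consequence of (6), both $e_i$ and $o_i$ are non-decreasing in $i$. Their sum lies between $3$ and $2K/D+1/4$, and it grows by at least $2$ whenever the pair $(e_i,o_i)$ changes. So there are at most $K/D$ distinct pairs. In particular, $K/D\ge1$.

Now suppose that the pair is the same at $i$ and $i+1$, and apply the second consequence.

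- If $e_i>o_i$, then $\beta_{i+1}-\alpha_i>D/(4K)$. Hence $\alpha_{i+1}-\alpha_i>D/(5K)$.
- If $o_i>e_i$, then $\beta_i-\alpha_{i+1}>D/(4K)$. Hence $\alpha_i-\alpha_{i+1}>D/(5K)$.

While the pair stays fixed, $\alpha_i$ thus moves in one direction by more than $D/(5K)$ per index. As $\alpha_i\in[0,1]$, each pair lasts for at most $5K/D+1$ indices. Counting all indices gives

$$\frac KC<\Big\lfloor\frac KC\Big\rfloor+1\le\frac KD\Big(\frac{5K}{D}+1\Big)\le\frac{6K^2}{D^2}.$$

So $D^2<6KC$, contradicting the choice of $D$. ∎

*Proof of Theorem 3.* Given a local rule, define a second one that multiplies all numbers in a view by $C/9$ and then consults the given rule. Apply Lemma 5 to the second rule, and multiply the rewards of the resulting game by $C/9$.

The new game has deviation at most $C$ and a constant value in $[0,1/9]$. The given rule loses at least $C/(72D)$ on it. Since $D\le16\sqrt{2k\max(\ell,C)}$ and $72\cdot16\sqrt2<2000$, the two claims follow with $\ell=1$ and $\ell=\log_2K$, respectively. ∎

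## VI. Global: Agreeing on a Slope

The lower bound exploits that states with almost equal slopes cannot agree on a common one. If they can compare their estimates, a linear price as in [6] does better. Separating value classes by means of the iterates is also used for deterministic games in [10].

At step $k\ge2$, let $m=\lfloor k/2\rfloor$ and define

$$\mu(s)=\frac{x_{2m}(s)-x_m(s)}{m},\qquad\nu(s)=\min\big\{\mu(s'):|\mu(s')-\mu(s)|\le1/\sqrt m\big\}.$$

Each Maximizer state $s$ takes a $j\in\{m+1,\dots,2m\}$ maximizing $x_j(s)-j\nu(s)$ and plays an action of $A_{j-1}(s)$.

**Theorem 4.** *In every SG, this strategy has loss at most $2C/m$ whenever $\sqrt m>\max(4C,2/\Delta)$.*

*Proof.* We have $\|\mu-\mathsf V\|_\infty\le2C/m<1/(2\sqrt m)$ and $\Delta>2/\sqrt m$. Hence $|\mu(s')-\mu(s)|\le1/\sqrt m$ holds exactly if $\mathsf V(s')=\mathsf V(s)$. So $\nu(s)$ depends only on $\mathsf V(s)$, and $\mathsf V-2C/m\le\nu\le\mu$. Since $m>2C/\Delta$, the strategy is safe by Lemma 2.

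Fix any Minimizer strategy, and let $P$ be the resulting transition matrix. As $\mathsf V\le P\mathsf V$, the value is constant on each recurrent class $R$. Hence $\nu$ equals a constant $\nu_R$ on $R$.

Apply Lemma 3 on $\{m,\dots,2m\}$ with the price $p(j)=j\nu_R$. For $s\in R$, the maximum is attained at some $j>m$, because $\mu(s)\ge\nu_R$. Thus $h+\nu_R\le r+Ph$ on $R$. Averaging with the stationary distribution shows that the mean payoff on $R$ is at least $\nu_R$. Consequently,

$$P^*r\ge P^*\mathsf V-2C/m\ge\mathsf V-2C/m.\qquad∎$$

**Remark 2.** The order $C/k$ cannot be improved by a deterministic rule that sees all views but not the transitions. Give a Maximizer state two actions, each leading around its own cycle of length $k+2$. All rewards are $0$, except for $-C$ on the last state of one cycle. The value is $0$ and the deviation is $C$. Exchanging the two actions changes no view at step $k$, and the wrong action loses $C/(k+2)$.

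## VII. Discussion

### A. Relationship to [1]

Theorem 1 supplies the stable recommender that the framework of [1] needs for mean payoff, while keeping the recommendation local and the iterates unchanged. With it, their first algorithm terminates by [1, Thm. 1]. After the initial phase, its two bounds are at most $2\varepsilon_k$ apart.

Their second algorithm obtains staying values by solving or approximating an MDP for every candidate component. Theorem 2 shows that the main run of VI already provides enough information.

### B. Relationship to Modified Iterations

On MDP, anchored iterations reach a loss of order $1/k$ with a greedy, hence local, choice of actions [7]. Theorem 3 does not apply to them, because they compute different iterates. For the classical iterates on games, Theorems 3 and 4 show that this rate is attainable, but not by a local rule.

### C. Scope of the Lower Bound

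The games in Theorem 3 grow with $k$. This is unavoidable, since the parabola rule is eventually optimal on every fixed game.

Their values lie in $[0,1]$, but their rewards may be as far as $C$ from the value. For $C=1$, composing the rule with the rescaling $r\mapsto(r+1)/3$ gives games with rewards in $[0,1]$, deviation at most $1/3$ and loss at least $1/(6000\sqrt k)$.

The theorem makes no claim about randomized rules.

## VIII. Conclusion

The classical iterates for mean payoff determine optimal strategies, and every state can find its part of them from its own action values. In general, different states must read their actions at different steps, and a common parabolic price makes these choices consistent. For values in $[0,1]$ and $C\ge1$, and after the initial phase, the resulting loss of order $\sqrt{C/k}$ is the best possible for deterministic local rules.

We leave open whether shared randomness improves the expected loss of local rules, and whether the logarithm in the two-action bound is necessary.

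## Appendix A: Proof of Lemma 1

Fix an optimal Minimizer strategy. The resulting maximizing MDP has value $\mathsf V$. By the multichain optimality equations [13, Sec. 9.1], there is a vector $b$ such that all actions of this MDP satisfy

$$\mathsf V(s)\ge\mathsf V(s,a)\qquad\text{and}\qquad\mathsf V(s)+b(s)\ge r(s)+b(s,a).$$

Induction on (1) gives $x_j\le j\mathsf V+b-\min b$. The dual game gives the corresponding lower bound.

For rational data, the mean payoff of a strategy pair is determined by a rational linear system, so it has polynomial bit size. This applies to $\mathsf V$ and bounds $1/\Delta$. The inequalities for $b$ then form a feasible rational system of polynomial size, so they have a solution of polynomial bit size. This bounds $C$. ∎

## Appendix B: Proof of Theorem 2

By duality, it suffices to show that $\mathsf L\le\mathsf V$ at all times and that $\mathsf L\to\mathsf V$ if the loop is never stopped.

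*Correctness.* Since the rewards are non-negative, $x_j(s)+j(k-j)/k$ is at least as large at $j=1$ as at $j=0$. By Lemma 3, inequality (3) therefore holds for every $k\ge1$ and against every Minimizer strategy.

Step 2 preserves $\mathsf L\le\mathsf V$, because every state has an action in $\mathsf G^{\sigma_k}$ with $\mathsf V(s,a)\le\mathsf V(s)$.

For Step 3, let $v$ be the least value in a MEC $E$, and let $Z\subseteq E$ be the set where it is attained. Suppose that

$$v<\min\big(\min\nolimits_E\lambda_k,\ \mathsf{exit}_{\mathsf V}(E)\big).$$

Play $\sigma_k$ against an optimal Minimizer strategy of $\mathsf G$. In $s\in Z$, the action $a$ played satisfies $\mathsf V(s,a)\le v$. So it is not exiting, and all its successors lie in $Z$. The play thus remains in $Z$. By (3), its expected mean payoff is at least $\min_E\lambda_k>v$, contradicting Minimizer's optimality. Since $\mathsf{exit}_{\mathsf L}(E)\le\mathsf{exit}_{\mathsf V}(E)$, Step 3 is sound.

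*Termination.* The bounds increase to a limit $\mathsf L_\infty\le\mathsf V$. Suppose that $\eta=\max(\mathsf V-\mathsf L_\infty)>0$, and let $Z$ now be the set where this maximum is attained.

By Theorem 1, $\lambda_k\to\mathsf V$, and some safe strategy $\sigma$ is recommended infinitely often. The value is constant on each MEC of $\mathsf G^\sigma$, because by safety the states of largest value in the MEC are closed under its actions. We pass to the limit in Steps 2 and 3 along the steps that recommend $\sigma$. For $s\in Z$, there are two cases.

- If $s$ lies in no MEC, Step 2 gives an action $a$ of $s':=s$ in $\mathsf G^\sigma$ with $\mathsf L_\infty(s',a)\le\mathsf L_\infty(s)$.
- If $s$ lies in a MEC $E$, Step 3 gives $\mathsf L_\infty(s)\ge\min(\mathsf V(s),\mathsf{exit}_{\mathsf L_\infty}(E))$. As $\mathsf L_\infty(s)<\mathsf V(s)$, some $s'\in E$ has an exiting action $a$ with $\mathsf L_\infty(s',a)\le\mathsf L_\infty(s)$.

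In both cases $\mathsf V(s',a)\ge\mathsf V(s)$ by safety. Hence $(\mathsf V-\mathsf L_\infty)(s',a)\ge\eta$, so all successors of this action lie in $Z$.

After contracting the MECs of $\mathsf G^\sigma$, every node meeting $Z$ thus has an action whose successors all meet $Z$. These nodes contain an end component, which is impossible. ∎

## Appendix C: Proof of Lemma 4

In case (a), take one selector and put $T'=T$. In case (b), take one selector for each type. Let $g^*=\max(g,g')$. We describe what is attached to the selector for $T$. In case (b), the same is done with $T$ and $T'$ exchanged.

*Construction.* The inner states get reward $g$. Each leaf $m_i$ is the first state of a private *signal path* of $K$ states. The $j$-th state of this path has reward $f_i(j)-f_i(j-1)$, where $f_i(0)=0$. The path ends in a self-loop of reward $g^*$.

Let $t$ be the choice of $T$, and put $w=w_d(T,T')$. Note that $|w|\le2$.

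The leaf $m_t$ belongs to Minimizer and gets a second action. This action leads through a *return path* $v_1,\dots,v_{d-\ell-1}$ to the root $\rho'$ of the selector for $T'$. We choose $r(v_1)$ so that

$$r(m_t)+r(v_1)=w+2g'.$$

The remaining $v_i$, which exist only in case (a), get reward $g'$.

*The selectors have the intended types.* We prove (4) by induction on $j\le K$, for all selectors at once. The claim is clear for $j=1$ and for all leaves that are not chosen.

Let $j\ge2$. By the induction hypothesis, $x_i(\rho')=g'i+\varphi'(i-\ell)$ for all $i<j$. Taking the return path from $m_t$ with horizon $j$ therefore yields

$$w+g'j+\varphi'(j-d).$$

This also covers horizons that end before a leaf is reached, because $\varphi'$ vanishes on non-positive arguments.

For $j=t$, this expression equals $f_t(t)$ by the definition of $w$. For $j\ne t$, it is at least $-2+(gj-1)-1=f_t(j)$. So the return path never beats the signal path, and $x_j(m_t)=f_t(j)$. In particular, the recommended strategy leads from the root to $m_t$.

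*Value and deviation.* Write $\bar x_j=x_j-jg^*$ for arbitrary $j\ge0$.

- The sum of the first $j$ rewards of a signal path, minus $jg^*$, lies in $[-5,0]$. So $\bar x_j\in[-5,0]$ at leaves that are not chosen, $\bar x_j\le0$ at chosen leaves, and $|\bar x_j|\le5$ on the rest of these paths.
- Every inner state has a leaf below it that is not chosen, and $0\le(g^*-g)\ell\le1$. So $\bar x_j\in[-6,0]$ at inner states. The same holds at $v_i$ for $i\ge2$, whose rewards equal $g^*$.
- We have $r(m_t)+r(v_1)-2g^*\in[-3,2]$ and $r(m_t)-g^*\in[-5,0]$. Hence $\bar x_j(v_1)\in[-9,7]$ and $\bar x_j(m_t)\ge-9$.

Thus $\|\bar x_j\|_\infty\le9$ for all $j$. By Lemma 1, the value is $g^*$ in every state, and the deviation is at most $9$.

*Loss.* Let Minimizer always take the return path. Against the recommended strategy, the play moves from the root for $T$ to the root for $T'$ in $d$ steps. On the way it collects

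$$\ell g+w+(d-\ell)g'\le dg^*+w.$$

The resulting cycle has mean payoff at most $g^*+w_d(T,T)/d$ in case (a), and at most $g^*+\big(w_d(T,T')+w_d(T',T)\big)/(2d)$ in case (b). ∎
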